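# A short proof of the formula for the modes of the negative binomial distribution of order *k*, type I, at *p* = 1/2

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A short, self-contained proof is given of the formula of Georghiou, Philippou and Psillakis for the mode(s) of the negative binomial distribution of order $k$, type I, with parameters $r$ and $p=1/2$, where $k,r\ge2$. It examines one identity, linear in the index, at the point where the probabilities stop increasing. The same proof gives the mode(s) for $k,r\ge 2$ whenever $1/p$ is an integer. The upper bound of these authors, and their lower bound for $k,r\ge2$ and $p\le (r-1)/r$, are also recovered. The lower bound holds for every mode, except for the smallest of the three modes when $k=r=2$ and $p=1/2$.

## 1. Introduction and summary

The waiting time for $r$ non-overlapping runs of $k$ successes in Bernoulli trials goes back to Philippou, Georghiou and Philippou (1983). Its most probable values were found in some special cases by Shao and Fu (2016), and for a fair coin by Georghiou, Philippou and Psillakis (2017). The purpose of this note is to simplify the proof of the latter result.

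Let $k$ and $r$ be positive integers, $0<p<1$ and $q=1-p$. The negative binomial distribution of order $k$, type I, written $NB_{k,I}(r,p)$, has $P_n=0$ for $n<kr$ and

$$P_n=p^n\sum\binom{n_1+\cdots+n_k+r-1}{n_1,\ldots,n_k,\,r-1}\left(\frac qp\right)^{n_1+\cdots+n_k},\qquad n\ge kr. \tag{1.1}$$

The sum runs over the non-negative integer solutions of $n_1+2n_2+\cdots+kn_k=n-kr$. A mode $m=m_k(r,p)$ is any $n$ that maximizes $P_n$. We write $\lfloor x\rfloor$ for the integer part of $x$, and set

$$M=(r-1)\sum_{j=1}^k(p^{-j}-1)=\frac{(r-1)[1-p^k(1+kq)]}{qp^k}. \tag{1.2}$$

Georghiou, Philippou and Psillakis [2, Theorem 2.3] proved that, for $k,r\ge2$,

$$m_k(r,1/2)=kr+(r-1)(2^{k+1}-k-2)-1, \tag{1.3}$$

except that $m_2(2,1/2)=6,7,8$. We know of no other proof of (1.3). Theirs combines the upper bound $m\le kr+\lfloor M\rfloor$ with a lower bound, and the lower bound takes most of the work. They treat the first $k$ differences $P_n-P_{n-1}$ in a separate lemma, substitute a recurrence for $P_n$ into itself, and sum by parts. This gives a recursion for the differences involving a double sum and a quadratic polynomial. The cases $qr>1$ and $qr=1$ are handled separately, and the larger root of the quadratic is then located for $p=1/2$.

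In Section 2 these steps are replaced by one subtraction. We write the recurrence for the deviations of the probabilities from a fixed level, and subtract $p$ times one instance of it from the next. The coefficients of the deviations then no longer depend on the index, and (1.3) follows from their signs. No quadratic is needed. The argument covers every $p\le1/2$ for which $M$ is an integer, and one more inequality yields the lower bound of [2].

Several ingredients come from earlier work. The recurrence, which we rederive, is due to Charalambides (1986) and Philippou and Georghiou (1989), and is a case of the recursion of Panjer (1981). The argument for the upper bound, and the plan of showing that the probabilities increase initially, are those of [2] and of its Poisson predecessor [3]. A comparison of consecutive recurrences with the factor $p$ appears, as an inequality for $n\le kr+k$, in the proof of Lemma 2.1 of [2]. Our contribution is to observe that its exact, centred form settles the whole range at once.

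## 2. Main results

We prove three theorems, numbered like their counterparts in [2]. The third contains (1.3), and its proof does not use the second.

**Theorem 2.1:** *For $k,r\ge1$ and $0<p<1$, every mode $m$ of $NB_{k,I}(r,p)$ satisfies $m\le kr+\lfloor M\rfloor$.*

**Theorem 2.2:** *Let $k,r\ge2$ and $0<p\le(r-1)/r$. The polynomial*

$$f(v)=p^k\left[q(v-1)(M-p/q-v)+(qr-1)(M+1-v)\right]$$

*has real roots. If $v_2$ is the larger one and $\rho=\max(k,v_2)$, then every mode $m$ of $NB_{k,I}(r,p)$ satisfies*

$$m\ge kr+\lfloor\rho\rfloor,$$

*with the single exception of the mode $6$ of $NB_{2,I}(2,1/2)$.*

**Theorem 2.3:** *Let $k,r\ge2$ and $0<p\le1/2$, and suppose that $M$ is an integer. Then $NB_{k,I}(r,p)$ has the unique mode*

$$m_k(r,p)=kr+M-1,$$

*unless $(k,r,p)=(2,2,1/2)$, in which case its modes are $6$, $7$ and $8$.*

By (1.2), $M$ is an integer whenever $1/p$ is. This gives the following corollary, whose case $N=2$ is (1.3).

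**Corollary 2.1:** *If $k,r,N\ge2$ are integers, not all equal to $2$, then*

$$m_k(r,1/N)=(r-1)(N+N^2+\cdots+N^k)+k-1.$$

For the proofs we put

$$u_v=P_{kr+v},\qquad w_j(v)=qp^{j-1}\bigl(v+j(r-1)\bigr),$$

so that $u_0=p^{kr}$ and $u_v=0$ for $v<0$. We begin with the centred recurrence.

**Lemma 2.1:** *For every integer $v\ge0$ and every real $b$,*

$$v(u_v-b)=p^k(M-v)\,b+\sum_{j=1}^k w_j(v)(u_{v-j}-b). \tag{2.1}$$

**Proof of Lemma 2.1:** Let $h(z)=\sum_{j=1}^k qp^{j-1}z^j$. By (1.1), the binomial series and the multinomial theorem,

$$U(z):=\sum_{v\ge0}u_vz^v=p^{kr}(1-h(z))^{-r}.$$

Hence $U'=hU'+rh'U$, and comparing the coefficients of $z^{v-1}$ gives

$$vu_v=\sum_{j=1}^k w_j(v)u_{v-j}. \tag{2.2}$$

Since $\sum_{j=1}^k qp^{j-1}=1-p^k$ and $\sum_{j=1}^k jqp^{j-1}=\sum_{i=0}^{k-1}(p^i-p^k)$, we also have

$$\sum_{j=1}^k w_j(v)=v+p^k(M-v).$$

Thus the terms in $b$ on the two sides of (2.1) agree, and (2.1) reduces to (2.2). □

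**Proof of Theorem 2.1:** Let $kr+v$ be a mode. Taking $b=u_v>0$ in (2.1), we find

$$p^k(M-v)u_v=\sum_{j=1}^k w_j(v)(u_v-u_{v-j})\ge0. \tag{2.3}$$

Hence $v\le M$. □

The hypotheses of each of the other two theorems imply $k\ge2$ and $qr\ge1$, which we assume from now on. By (2.2), $u_1=qru_0\ge u_0$. Let $t$ be the least integer $t\ge2$ with $u_t\le u_{t-1}$. It exists because the $u_v$ sum to $1$. Then

$$\cdots=u_{-2}=u_{-1}=0<u_0\le u_1<u_2<\cdots<u_{t-1}, \tag{2.4}$$

where the chain ends at $u_1$ if $t=2$.

**Lemma 2.2:** *Let $k\ge2$, $qr\ge1$ and $(k,r,p)\ne(2,2,1/2)$, and put $b=u_{t-k-1}$. Then*

$$qp^k(M-p/q-t)\,b+(qr-1)(u_{t-1}-b)<0. \tag{2.5}$$

*Consequently $t>k$, $t>M-p/q$, and every mode is at least $kr+t-1$.*

**Proof of Lemma 2.2:** Put $e_j=u_{t-j}-b$. Then $e_{k+1}=0$, and $e_1,\ldots,e_k\ge0$ by (2.4). At $v=t$ and $v=t-1$, equation (2.1) reads

$$te_0=p^k(M-t)\,b+q(t+r-1)e_1+\sum_{j=2}^k w_j(t)e_j, \tag{2.6}$$

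$$(t-1)e_1=p^k(M+1-t)\,b+\sum_{j=2}^k w_{j-1}(t-1)e_j. \tag{2.7}$$

Subtract $p$ times (2.7) from (2.6). Because $w_j(t)-pw_{j-1}(t-1)=qrp^{j-1}$, the result is

$$t(u_t-u_{t-1})=qp^k(M-p/q-t)\,b+(qr-1)e_1+qr\sum_{j=2}^k p^{j-1}e_j. \tag{2.8}$$

The left side is at most $0$ and the last sum is at least $0$. This proves (2.5) with $\le$ in place of $<$.

Equality would require $e_2=0$, that is, $u_{t-2}=u_{t-k-1}$. Since $t-2\ge0$ and $k\ge2$, the only such tie allowed by (2.4) is $u_1=u_0$. So $t=3$, $k=2$ and $q=1/r$, and equality in (2.5) becomes $M-p/q=3$. For these parameters, (1.2) gives $M-p/q=3+\frac1{r-1}-(r-1)$. Hence $r=2$ and $p=1/2$, which is the excluded case. This proves (2.5).

The second term of (2.5) is non-negative, so the first is negative. Therefore $t>M-p/q$ and $b>0$, and the latter means $t>k$. In particular $t\ge3$, so by (2.4) $u_{t-1}$ exceeds all earlier terms. □

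**Proof of Theorem 2.2:** The quadratic $f$ is concave and $f(1)=p^k(qr-1)M\ge0$. So its roots are real, $v_2\ge1$, and $f\ge0$ on $[1,v_2]$.

Let $(k,r,p)\ne(2,2,1/2)$. By (2.7), $(t-1)(u_{t-1}-b)\ge p^k(M+1-t)b$. Multiplying (2.5) by $t-1$ and inserting this inequality gives $f(t)b<0$, whence $t>v_2$. Since also $t>k$, we have $t-1\ge\lfloor\rho\rfloor$, and Lemma 2.2 gives the bound.

For $(k,r,p)=(2,2,1/2)$ we have $f(v)=(v-1)(3-v)/8$, so $kr+\lfloor\rho\rfloor=7$. The modes, computed in the next proof, are $6$, $7$ and $8$. □

**Remark 2.1:** Expanding $f$ and using (1.2) gives

$$\begin{aligned}f(v)={}&-qp^kv^2+\bigl(p^k[q-(kq+q+1)(r-1)]+r-1\bigr)v\\&+(r-1)\bigl\{(r-1)\bigl(1-p^k(1+kq)\bigr)+p^k(k+q)-(1-p^k)/q\bigr\},\end{aligned}$$

which is the polynomial in Theorem 2.2 of [2]. The two lower bounds are therefore identical. The exceptional mode $6$ is not mentioned in that statement, but it can be seen in Remark 2.4 of [2].

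**Proof of Theorem 2.3:** If $(k,r,p)=(2,2,1/2)$, then $M=4$, and (2.2) gives $(u_0,\ldots,u_4)=(4,4,5,5,5)/64$. By Theorem 2.1 the modes are $6$, $7$ and $8$.

In every other case Lemma 2.2 gives $t>M-p/q\ge M-1$, so $t\ge M$. By that lemma and Theorem 2.1, the only possible modes are $kr+M-1$ and $kr+M$.

Suppose $kr+M$ is a mode. At $v=M$ the sum in (2.3) vanishes, while its terms are non-negative and its weights are positive. Since $k\ge2$, this forces $u_{M-2}=u_{M-1}=u_M$. But $M\ge4$ by (1.2), and $M\le t$, so $u_{M-2}<u_{M-1}$ by (2.4). This contradiction leaves $kr+M-1$ as the only mode. □

**Remark 2.2:** For $k,r\ge2$, $0<p\le(r-1)/r$ and $(k,r,p)\ne(2,2,1/2)$, Theorem 2.1 and Lemma 2.2 place every mode in the interval

$$kr+M-1/q<m\le kr+M,$$

whose length depends on neither $k$ nor $r$. This does not improve on Theorem 2.2, since $f(M-p/q)=p^k(qr-1)/q\ge0$. It does show why the quadratic can be avoided when $p\le1/2$: the interval then contains at most two integers.
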